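# Tapering and the price of adaptation for additive test statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** In testing for a Sobolev signal of unknown smoothness, tapered quadratic forms lose a factor $\log n$ where the best tests lose $\log\log n$ (Spitzner, 2008). It is shown here that this loss is a consequence of additivity. The setting is the sequence model with independent Gaussian errors. The tests considered reject when a sum of arbitrary measurable functions of fixed orthogonal blocks of the data exceeds a critical value. If each block holds at most a fraction $1/N$ of the first $J$ coefficients, for every $J$ and up to $n^{o(1)}$ further coefficients, then the best price of adaptation has order $N\log(1+N^{-1}\log n)$. The lower bound holds at almost every smoothness level. When $N/\log n\to\infty$, the best attainable limits of worst-case power are determined exactly, and every test of the class is asymptotically matched or surpassed by a taper at almost every smoothness level. The taper $j^{-1/2}$, cut off at $n^{2/3}$, is asymptotically admissible in this class. The class includes thresholding sums in any orthonormal basis and the Bayes factors of all product priors and all Gaussian priors. No moment or regularity condition is placed on the summands.

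## Contents

1. Introduction
2. Additive statistics and their asymptotic framework
3. Rates of testing for additive statistics
4. Comparisons among additive tests
5. Concluding discussion

## 1. Introduction

This article concerns the discrete model to which a functional linear hypothesis is reduced by Fourier decomposition,

$$\boldsymbol Y_{n,j}=\boldsymbol\theta_j+n^{-1/2}\boldsymbol e_j,\qquad j=1,\dots,p_n. \tag{1.1}$$

The $\boldsymbol\theta_j$ are vectors of fixed dimension $\nu$, and the $\boldsymbol e_j$ are taken throughout to be independent $N(0,I_\nu)$. The cutoff $p_n$ is finite, but may be chosen freely. The null hypothesis is $\theta=(\boldsymbol\theta_1,\boldsymbol\theta_2,\dots)=0$. The alternatives are

$$\mathrm H_1(\delta;s,M)=\Big\{\theta:\ \sum_j j^{2s}\|\boldsymbol\theta_j\|^2\le M^2,\ \ \sum_j\|\boldsymbol\theta_j\|^2\ge\delta^2\Big\}, \tag{1.2}$$

where $M>0$ is fixed and $s>1/2$ is unknown. Write $\tilde s=4s+1$. A test will be said to pay the *price* $\kappa_n$ if its rate of testing is $(\kappa_n/n^2)^{s/\tilde s}$. When $s$ is known, a constant price suffices (Ingster, 1993). When it is not, the smallest price is $\log\log n$ (Spokoiny, 1996).

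Spitzner (2008) studies tests based on tapering, whose statistics are $Q_n=n\sum_j w_{n,j}\|\boldsymbol Y_{n,j}\|^2$. He shows that their smallest adaptive price is $\log n$, and that it is attained by

$$Q_n^{OPT}=n\sum_{j\le p_n}j^{-1/2}\|\boldsymbol Y_{n,j}\|^2. \tag{1.3}$$

Among his reasons for accepting this price is that a taper is a formal Bayesian test.

Several modifications might be expected to lower the price. The squares could be thresholded, or the Fourier basis exchanged for another. The Gaussian prior behind the taper could be replaced by a heavy-tailed or spike-and-slab prior. Coefficients could be treated in blocks of logarithmic length, as is done in estimation. Each of these modifications gives an *additive* statistic, that is, a sum of functions of mutually orthogonal pieces of the data. It will be shown that none of them improves on tapering, in rate or in constant.

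There are two main results. Both concern the class $\mathcal A(N_n)$ of additive tests in which no block holds more than about a fraction $1/N_n$ of the coefficients below any frequency. (The definition is in Section 2.1.) The first result is that the smallest adaptive price in this class is

$$\kappa_n^*=N_n\log\Big(1+\frac{\log n}{N_n}\Big), \tag{1.4}$$

read as $\log n$ when $N_n=\infty$. The lower bound, Theorem 3.2, holds at almost every $s$. The upper bound, Theorem 4.2, holds at every $s$. Thus, to improve on the rate of tapering, blocks must hold a fraction of larger order than $1/\log n$. To reach Spokoiny's rate, they must hold a constant fraction.

The second result applies when $N_n/\log n\to\infty$. Every level-$\alpha$ sequence of tests in the class has a profile $h\ge0$, with $\int_0^{2/3}h^2\le1$, such that the lower limit of its worst-case power at price $A\log n$ is at most

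$$\Phi\Big(h(2/\tilde s)\sqrt{A/(2\nu)}-z_\alpha\Big). \tag{1.5}$$

Here $\Phi(z_\alpha)=1-\alpha$, and the price is normalized as in (3.1) below. Conversely, for every profile there is a taper that reaches (1.5) at almost every $s$. These are Theorems 3.3 and 4.1. The constant profile is that of $Q_n^{OPT}$ with $p_n=\lfloor n^{2/3}\rfloor$.

The closest earlier result is Spitzner's bound for diagonal quadratic forms, which also allows non-Gaussian errors. For unrestricted tests, sharp asymptotics are given by Ermakov (1990) when $s$ is known, and by Ingster and Suslina (2003, ch. 7) and Ji and Nussbaum (2012) in adaptive settings. The case $N_n=1$ of (1.4) is Spokoiny's rate and is not new. The question of how much pooling is needed is modeled on Cai (2008). He shows that separable *estimators* cannot adapt, and that pooling of the order of $\log n$ coefficients is necessary and sufficient. For additive tests the answer turns out to be a power of $n$. Vuursteen *et al.* (2023) bound the power of combined statistics from independent studies. Their studies replicate one signal, their bounds assume moment and continuity conditions, and they do not treat unknown smoothness.

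The lower bounds here cannot come from the distance between the null hypothesis and a mixture of alternatives, since unrestricted tests separate the two. Nor can they come from comparing means and variances, since the summands may have no moments and may live on very different scales. They are obtained by showing that the distribution of an additive statistic responds to most alternatives only through a shift of its Gaussian component. The device of fixing a scale by the concentration function, and then separating small from large summands, is classical (Le Cam, 1965). The idea that a threshold on an arbitrary sum should be insensitive to a small fraction of its terms was suggested by the theorem of Peres (2004) on weighted majorities.

### 1.1. Organization

Section 2 defines additive tests, gives examples, and proves a decorrelation lemma. Section 3 contains the lower bounds. Section 4 constructs tests that attain them and compares the classes. Section 5 discusses the scope of the results.

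## 2. Additive statistics and their asymptotic framework

### 2.1. Blocks and pooling

Stack the vectors $\sqrt n\,\boldsymbol Y_{n,j}$ into $X\in\mathbb R^{\nu p_n}$. Let $\Gamma_J$ be the projection onto the coordinates with $j\le J$. A statistic is *additive* if

$$T_n=\sum_b f_b(\Pi_bX,U_b). \tag{2.1}$$

Here the $\Pi_b$ are finitely many nonrandom orthogonal projections that sum to the identity, the $f_b$ are real-valued Borel functions, and the $U_b$ are independent uniform variables, independent of $X$. The corresponding test rejects when $T_n>t_n$. All of these ingredients may depend on $n$ and $M$.

Given $N_n\in[1,\infty]$, a sequence of such tests belongs to $\mathcal A(N_n)$ if there is $m_n=n^{o(1)}$ for which

$$\operatorname{tr}(\Pi_b\Gamma_J)\le m_n+\nu J/N_n\qquad\text{for all } b \text{ and } J. \tag{2.2}$$

When the blocks consist of coordinates, the left side counts the coordinates of block $b$ at frequencies up to $J$. The class $\mathcal A(1)$ contains every test, because a single block is allowed. The class $\mathcal A(\infty)$ consists of the additive tests whose blocks have dimension $n^{o(1)}$, with arbitrary orientation.

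### 2.2. Examples

The following tests all belong to $\mathcal A(\infty)$.

*Quadratic forms.* Every taper is additive. More generally, $X^TWX+w^TX$ with $W$ symmetric is additive in an eigenbasis of $W$.

*Thresholding and combination rules.* Sums of thresholded coefficients, in any orthonormal basis and with any weights, are additive. So are blockwise versions with blocks of polylogarithmic length, and the weighted Fisher, Stouffer and Cauchy combinations of coordinatewise p-values. Rejecting when some coordinate exceeds its own cutoff amounts to thresholding a sum of indicators.

*Studentized tapers.* A weighted sum of frequency-specific $F$ statistics, such as $F_{global}$ in Spitzner (2008), has the form (2.1). The independent residual mean squares are generated by the $U_b$.

*Bayes factors.* Suppose that under the alternative prior the coordinates of the signal in some orthonormal basis are independent. The Bayes factor is then a product of positive finite functions of the corresponding coordinates of $X$, so its logarithm is additive. This covers every Gaussian prior, as well as spike-and-slab and heavy-tailed product priors with nonrandom hyperparameters.

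### 2.3. Decorrelation

Let $P_\Sigma$ denote probability when $X\sim N(0,I+\Sigma)$. This is the marginal law of the data under a centered Gaussian prior. The blocks need not be aligned with $\Sigma$, and so they need not be independent under $P_\Sigma$. The next lemma shows that an additive test cannot exploit weak dependence of this kind. Write $\Sigma^\circ=\sum_b\Pi_b\Sigma\Pi_b$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma 2.1.** *Suppose $0\preceq\Sigma\preceq\rho I$ with $0<\rho\le1/2$. For every additive statistic $T$, real $t$ and integer $r\ge1$,*

$$\big|P_\Sigma[T>t]-P_{\Sigma^\circ}[T>t]\big|\le 2r\rho^{2/3}+2^{-r/2}\|\Sigma\|_F .$$

*Proof.* Divide the blocks into two groups. Let $\Pi$ project onto the first group, and write $T=T'+T''$ accordingly. Put $\Sigma'=\Pi\Sigma\Pi+(I-\Pi)\Sigma(I-\Pi)$. Then $0\preceq\Sigma'\preceq\rho I$. Under $P_{\Sigma'}$, the variables $T'$ and $T''$ are independent, with the same marginal laws as under $P_\Sigma$.

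Under $P_\Sigma$, the largest canonical correlation between $\Pi X$ and $(I-\Pi)X$ is at most $\rho$. For Gaussian vectors this also bounds the correlation between any square-integrable functions of the two (Kolmogorov and Rozanov, 1960). Averaging over the $U_b$ shows that the same bound holds for functions of $T'$ and $T''$.

By subtracting a small independent uniform variable and passing to the limit, we may assume $T'$ has a continuous law. Choose $-\infty=u_0<\dots<u_k=\infty$ so that $T'$ falls in each $(u_{i-1},u_i]$ with probability $1/k$. The event $\{T\le t\}$ lies between

$$\bigcup_i\{u_{i-1}<T'\le u_i,\ T''\le t-u_i\}\quad\text{and}\quad\bigcup_i\{u_{i-1}<T'\le u_i,\ T''\le t-u_{i-1}\}.$$

Under $P_{\Sigma'}$, the probabilities of these two unions differ by $1/k$. By the correlation bound, each changes by at most $k\cdot\rho k^{-1/2}/2$ when $\Sigma'$ is replaced by $\Sigma$. With $k=\lceil\rho^{-2/3}\rceil$, this gives $|P_\Sigma[T>t]-P_{\Sigma'}[T>t]|\le2\rho^{2/3}$.

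Repeat the operation $r$ times, using independent uniformly random divisions. The diagonal blocks of $\Sigma$ are unchanged, and each off-diagonal block survives with probability $2^{-r}$. Hence some sequence of divisions ends at a matrix $\Sigma''$ with $\|\Sigma''-\Sigma^\circ\|_F^2\le2^{-r}\|\Sigma\|_F^2$.

Let $\lambda_i$ be the eigenvalues of $(I+\Sigma^\circ)^{-1/2}(\Sigma''-\Sigma^\circ)(I+\Sigma^\circ)^{-1/2}$. They satisfy $|\lambda_i|\le1/2$. The Kullback–Leibler divergence of $P_{\Sigma''}$ from $P_{\Sigma^\circ}$ is therefore

$$\tfrac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\tfrac12\|\Sigma''-\Sigma^\circ\|_F^2 .$$

Pinsker's inequality completes the proof. □

## 3. Rates of testing for additive statistics

For a price $\kappa>0$, set

$$\delta_n(s,\kappa)=M^{1/\tilde s}(\kappa/n^2)^{s/\tilde s},\qquad q_n(s,\kappa)=(M^4n^2/\kappa)^{1/\tilde s}. \tag{3.1}$$

Abbreviating these to $\delta$ and $q$, one has

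$$q^{2s}\delta^2=M^2,\qquad n\delta^2=\sqrt{\kappa q}. \tag{3.2}$$

Let $\beta_n(s,\kappa)$ be the infimum of a test's power over $\mathrm H_1(\delta_n(s,\kappa);s,M)$. It is nondecreasing in $\kappa$. It is Lebesgue measurable in $s$, since its strict sublevel sets are projections of Borel sets. The rates-of-testing criterion of Spitzner (2008) holds at $s$ for the price $\kappa_n$ if $\beta_n(s,A_n\kappa_n)\to1$ whenever $A_n\to\infty$.

Fix $\alpha\in(0,1)$. A sequence of tests *has level $\alpha$* if the upper limit of its size is at most $\alpha$. It is convenient to measure power on the normal scale. For a fixed cap $D^*<\infty$, put

$$\Psi(x)=\min\{D^*,(\Phi^{-1}(x)+z_\alpha)_+\},$$

extended by constants outside $(0,1)$. This function is bounded, nondecreasing and Lipschitz.

### 3.1. Sums of independent variables

The main technical result bounds the average power of any threshold test based on a sum. It uses the inequality of Esseen (1968): if the $\xi_b$ are independent, with symmetrizations $\tilde\xi_b$, then

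$$\sup_xP\Big[x\le\sum_b\xi_b\le x+1\Big]\le C\Big\{\sum_bE\min(1,\tilde\xi_b^2)\Big\}^{-1/2}. \tag{3.3}$$

In this section $C$ denotes absolute constants.

**Theorem 3.1.** *Let $(\Omega,\pi)$ be a probability space. For each $n$, let $T=\sum_b\xi_b$ be a finite sum of variables that are independent under $P_0$ and under each member of a measurable family $(P_\omega)_{\omega\in\Omega}$. Suppose the $\xi_b$ have continuous laws under $P_0$, and that their number tends to infinity. Write $\Delta_b(g)=E_\omega g(\xi_b)-E_0g(\xi_b)$, and assume the following.*

(i) *There are $d_n$, with $\limsup d_n\le d<\infty$, such that for all bounded Borel functions $g_b$,*

$$\int\sum_b|\Delta_b(g_b)|\,d\pi\le d_n\Big\{\sum_bV_0[g_b(\xi_b)]\Big\}^{1/2}.$$

(ii) *For all Borel sets $G_b=G_{n,b}$ with $\sum_bP_0[\xi_b\in G_b]=O(1)$, one has $\int\sum_b|\Delta_b(1_{G_b})|\,d\pi\to0$.*

*If the tests $\{T>t_n\}$ have level $\alpha$ under $P_0$, then for every $D^*$,*

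$$\limsup_n\int\Psi(P_\omega[T>t_n])\,d\pi\le d. \tag{3.4}$$

*Proof.* Fix $K>1$ and $\epsilon_0\in(0,1)$.

*Step 1: choice of scale.* Center each $\xi_b$ at its null median, adjusting $t_n$. As $\lambda$ increases, $\sum_bE_0\min(1,\xi_b^2/\lambda^2)$ decreases continuously from the number of summands to zero. For large $n$ we may therefore rescale so that

$$\sum_bE_0\min(1,\xi_b^2)=K.$$

Since the medians are zero, $P_0[|\tilde\xi_b|\ge x]\ge P_0[|\xi_b|\ge x]/2$. Thus (3.3) gives

$$P_0[T>t_n-1]\le\alpha+CK^{-1/2}+o(1). \tag{3.5}$$

The function $m(\epsilon)=\sum_bE_0[\min(1,|\xi_b|)1\{|\xi_b|>\epsilon\}]$ has integral $K$ over $(0,1)$. So there is $\epsilon\in[\epsilon_0^2,\epsilon_0]$, depending on $n$, with $\epsilon\, m(\epsilon)\le K/\log(1/\epsilon_0)$. Put

$$S_b=\xi_b1\{|\xi_b|\le\epsilon\},\qquad R_b=\xi_b-S_b,\qquad R=\sum_bR_b .$$

For $\omega\in\Omega\cup\{0\}$, define

$$a_\omega=\sum_bE_\omega S_b,\qquad v_\omega=\sum_bV_\omega[S_b],\qquad m_\omega=\sum_bE_\omega\min(1,|R_b|).$$

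Then $v_0\le K$, and

$$\epsilon(v_0+m_0)\le\eta_0:=\epsilon_0K+K/\log(1/\epsilon_0). \tag{3.6}$$

*Step 2: the Gaussian component.* Let $F$ be a nondecreasing function equal to $0$ below $t_n-1$ and to $1$ above $t_n$, with its first three derivatives bounded by $C$. Let $Z$ be an independent standard normal variable. We claim that for $\omega\in\Omega\cup\{0\}$,

$$\big|E_\omega F(T)-E_\omega F(a_\omega+\sqrt{v_\omega}Z+R)\big|\le C\epsilon(v_\omega+m_\omega). \tag{3.7}$$

Replace the $S_b$, one at a time, by independent normal variables $Z_b$ having the same means and variances under $P_\omega$. At step $b$, let $g(x)$ be the expectation of $F$ evaluated at $x$ plus the other current summands. It obeys the same derivative bounds as $F$. Put $g_1(x)=Eg(x+R_b)-g(x)$. Because $S_bR_b=0$,

$$Eg(S_b+R_b)=Eg(S_b)+g_1(0),\qquad Eg(Z_b+R_b)=Eg(Z_b)+Eg_1(Z_b).$$

Taylor expansion about the common mean gives $|Eg(S_b)-Eg(Z_b)|\le C\epsilon V[S_b]$. Also $|g_1'|\le CE\min(1,|R_b|)$ and $E|Z_b|\le2\epsilon$, so that $|Eg_1(Z_b)-g_1(0)|\le C\epsilon E\min(1,|R_b|)$. Summing over $b$ proves (3.7).

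*Step 3: the large summands.* Let $\gamma_b(\omega)$ be the Kolmogorov distance between the laws of $R_b$ under $P_\omega$ and $P_0$. Put $r_b=P_0[|\xi_b|>\epsilon]$, so that $\sum_br_b\le K\epsilon_0^{-4}$. Cut the set $\{|x|>\epsilon\}$ into $k$ consecutive pieces $G_{b,1},\dots,G_{b,k}$, each of null probability $r_b/k$.

Each event $\{R_b\le x\}$, or else its complement, says that $\xi_b$ lies in an initial or terminal segment of this set. Such a segment lies between two unions of pieces that differ by at most one piece. Hence

$$\gamma_b\le r_b/k+\sum_{i=1}^k|\Delta_b(1_{G_{b,i}})|.$$

Apply (ii) for each $i$, and then let $k\to\infty$. This shows that $\gamma=\sum_b\gamma_b$ satisfies $\int\gamma\,d\pi\to0$. The Kolmogorov distance between the two laws of $R$ is at most $\gamma$, and $|m_\omega-m_0|\le2\gamma$.

*Step 4: the small summands.* Here $S_b$ is regarded as a function of $\xi_b$. By (i),

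$$\int|a_\omega-a_0|\,d\pi\le\int\sum_b|\Delta_b(S_b)|\,d\pi\le d_n\sqrt{v_0}. \tag{3.8}$$

With $\bar S_b=S_b-E_0S_b$, one has $V_\omega[S_b]-V_0[S_b]=\Delta_b(\bar S_b^2)-\Delta_b(S_b)^2$. Moreover $V_0[\bar S_b^2]\le4\epsilon^2V_0[S_b]$ and $|\Delta_b(S_b)|\le2\epsilon$. So (i) also gives

$$\int|v_\omega-v_0|\,d\pi\le4\epsilon_0d_n\sqrt K. \tag{3.9}$$

*Step 5: conclusion.* Changing the variance of the normal term in (3.7) from $v_\omega$ to $v_0$ alters the expectation by at most $C|v_\omega-v_0|$. Since $F$ is monotone, changing the law of $R$ alters it by at most $\gamma$. Therefore

$$P_\omega[T>t_n]\le E_0F(a_\omega+\sqrt{v_0}Z+R)+\mathrm{err}(\omega),\qquad \mathrm{err}=C(\eta_0+|v_\omega-v_0|+\gamma).$$

By (3.5)–(3.7),

$$E_0F(a_0+\sqrt{v_0}Z+R)\le\alpha+CK^{-1/2}+C\eta_0+o(1).$$

Given $0<\zeta<1-\alpha$, choose $K$ large and then $\epsilon_0$ small. For all large $n$, the last expectation is then at most $\alpha+\zeta$, and $\int\mathrm{err}\,d\pi\le\zeta$ by Step 3 and (3.9).

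The function $z\mapsto E_0F(a_0+\sqrt{v_0}z+R)$ is a randomized test of $N(0,1)$, of size at most $\alpha+\zeta$. The Neyman–Pearson lemma gives

$$P_\omega[T>t_n]\le\Phi\big(\Phi^{-1}(\alpha+\zeta)+D_\omega\big)+\mathrm{err}(\omega),\qquad D_\omega=|a_\omega-a_0|/\sqrt{v_0}.$$

If $v_0=0$, then $a_\omega=a_0$ almost surely by (3.8), and we take $D_\omega=0$. In either case $\int D_\omega\, d\pi\le d_n$. Apply $\Psi$ and integrate. The left side of (3.4) is at most

$$d+\{\Phi^{-1}(\alpha+\zeta)+z_\alpha\}+\mathrm{Lip}(\Psi)\,\zeta .$$

Let $\zeta\to0$. □

For Gaussian priors, the constant $d$ is governed by the *average* of the prior covariances. Put $\psi(y)=(e^y-1)/y=\int_0^1e^{uy}du$.

**Corollary 3.1.1.** *Let $\{T_n>t_n\}$ be additive tests of level $\alpha$. Let $\Sigma_\omega=\Sigma_{n,\omega}$ be measurable in $\omega$, with $0\preceq\Sigma_\omega\preceq n^{-c}I$ and $\|\Sigma_\omega\|_F\le n$ for some $c>0$ and all large $n$. Set*

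$$\bar\Sigma=\int\Sigma_\omega\,d\pi,\qquad y_n=\sup_{\omega,b}\|\Pi_b\Sigma_\omega\Pi_b\|_F^2 .$$

*Suppose that $\limsup\frac12\psi(y_n)\|\bar\Sigma\|_F^2\le d^2<\infty$, and that either $d=0$ or $y_n\to0$. Then (3.4) holds with $P_\omega=P_{\Sigma_\omega}$.*

*Proof.* Adjoin empty blocks so that the number of blocks tends to infinity. Subtract from each summand $\sigma$ times an independent uniform variable. As $\sigma\downarrow0$, the rejection indicator increases to the original one. So $\sigma$ can be chosen to change the integral in (3.4) by less than $1/n$, without increasing the size. The summands $\xi_b$ now have continuous laws.

By Lemma 2.1 with $r=\lceil4\log_2n\rceil$, replacing $\Sigma_\omega$ by $\Sigma_\omega^\circ$ changes the power by $o(1)$, uniformly in $\omega$. The summands are then independent. It remains to verify (i) and (ii).

Let $\Sigma_{b,\omega}=\Pi_b\Sigma_\omega\Pi_b$. On the range of $\Pi_b$, let $1+u_{b,\omega}$ be the density of $N(0,I+\Sigma_{b,\omega})$ relative to $N(0,I)$. A Gaussian integration gives

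$$E_0[u_{b,\omega}u_{b,\omega'}]=\det(I-\Sigma_{b,\omega}\Sigma_{b,\omega'})^{-1/2}-1 .$$

The eigenvalues of the matrix product lie in $[0,n^{-2c}]$, and its trace is at most $y_n$. Hence, for large $n$,

$$0\le E_0[u_{b,\omega}u_{b,\omega'}]\le\frac{\psi(y_n)}{2(1-n^{-2c})}\operatorname{tr}(\Sigma_{b,\omega}\Sigma_{b,\omega'}). \tag{3.10}$$

Given $g_b$, put $W_b=\int\operatorname{sign}\{\Delta_b(g_b)\}\,u_{b,\omega}\,d\pi$. Then $E_0W_b=0$ and $\int|\Delta_b(g_b)|\,d\pi=E_0[g_b(\xi_b)W_b]$. Because the inner products (3.10) are nonnegative, the signs may be dropped in bounding the second moment:

$$E_0W_b^2\le\frac{\psi(y_n)}{2(1-n^{-2c})}\|\Pi_b\bar\Sigma\Pi_b\|_F^2. \tag{3.11}$$

Since $\sum_b\|\Pi_b\bar\Sigma\Pi_b\|_F^2\le\|\bar\Sigma\|_F^2$, the Cauchy–Schwarz inequality yields (i). If $d=0$, then (ii) follows from (i).

Suppose instead that $y_n\to0$. The operator $g\mapsto Eg(x/\sqrt3+\sqrt{2/3}\,Z)$, with $Z$ standard normal, is a contraction from Gaussian $L^2$ to Gaussian $L^4$ in every dimension (Nelson, 1973). It maps the relative density of $N(0,I+3\Sigma)$ to that of $N(0,I+\Sigma)$. Applying (3.11) to the matrices $3\Sigma_\omega$ therefore gives $(E_0W_b^4)^{1/2}\le5\|\Pi_b\bar\Sigma\Pi_b\|_F^2$ for large $n$. It follows that

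$$\sum_bE_0W_b^4\le25\,y_n\|\bar\Sigma\|_F^2\to0 .$$

With $g_b=1_{G_b}$, Hölder's inequality bounds the integral in (ii) by $(\sum_bP_0[\xi_b\in G_b])^{3/4}(\sum_bE_0W_b^4)^{1/4}$, which tends to zero. □

### 3.2. Sobolev alternatives

Put $\tau=2/\tilde s$, which ranges over $(0,2/3)$. Let $\mu(ds)=8\tilde s^{-2}ds$, the measure corresponding to Lebesgue measure in $\tau$. The priors below occupy narrow bands of frequencies just beneath $q_n$.

**Lemma 3.1.** *Let $E_1,\dots,E_k$ be disjoint compact subsets of $(1/2,\infty)$ of positive measure. Let $\pi$ be a probability measure on their union, with constant $\mu$-density $\pi_i$ on $E_i$. Suppose $|\log\kappa_{n,i}|=o(\log n)$ for each $i$, and fix $\eta>0$. For any tests in $\mathcal A(N_n)$, there are matrices $\Sigma_s$ that satisfy the two norm conditions of Corollary 3.1.1 and*

$$P_{\Sigma_s}[T_n>t_n]\ge\beta_n(s,\kappa_{n,i})-o(1)\quad\text{uniformly in } s\in E_i, \tag{3.12}$$

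$$y_n\le e^{6\eta}\eta^{-2}\max_i\kappa_{n,i}/N_n+o(1), \tag{3.13}$$

$$\|\bar\Sigma\|_F^2\le\frac{e^{6\eta}+o(1)}{\nu\log n}\sum_i\pi_i^2\mu(E_i)\kappa_{n,i}. \tag{3.14}$$

*Proof.* For $s\in E_i$, let $\delta$ and $q$ be given by (3.1) with $\kappa=\kappa_{n,i}$. Then $\log q=\tau\Lambda_{n,i}$, where $\Lambda_{n,i}=\frac12\log(M^4n^2/\kappa_{n,i})\sim\log n$. Define

$$I_s=\{j:e^{-2\eta}q<j\le e^{-\eta}q\}.$$

For large $n$, $|I_s|\ge\eta e^{-2\eta}q$. If $p_n$ does not cover these bands, adjoin one-dimensional blocks with $f_b=0$.

Give the entries of $\boldsymbol\theta_j$, for $j\in I_s$, independent centered normal laws of variance $e^\eta\delta^2/(\nu|I_s|)$. Set all other entries to zero. Then $\|\theta\|^2/\delta^2\to e^\eta$ in probability, uniformly in $s$. By (3.2),

$$\sum_jj^{2s}\|\boldsymbol\theta_j\|^2\le e^{-2s\eta}M^2\|\theta\|^2/\delta^2 .$$

Since $2s$ is bounded away from $1$, the prior gives probability tending to one to $\mathrm H_1(\delta;s,M)$. This proves (3.12).

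The matrix $\Sigma_s$ is $\sigma_s^2$ times the projection onto the band, where

$$\sigma_s^2=\frac{e^\eta n\delta^2}{\nu|I_s|}\le\frac{e^{3\eta}}{\nu\eta}\sqrt{\frac{\kappa_{n,i}}{q}}. \tag{3.15}$$

As $q$ exceeds a fixed power of $n$, the norm conditions hold. A compression of a projection has eigenvalues in $[0,1]$, so $\|\Pi_b\Sigma_s\Pi_b\|_F^2\le\sigma_s^4\operatorname{tr}(\Pi_b\Gamma_{\lfloor q\rfloor})$. Together with (2.2), this proves (3.13).

Let $\mathcal J_i$ be the union of the bands $I_s$ over $s\in E_i$. For $j\in\mathcal J_i$, the ratio $\log j/\log n$ is within $o(1)$ of the compact set $\tau(E_i)$. So the $\mathcal J_i$ are eventually disjoint. Covering $\tau(E_i)$ by finitely many open intervals also shows that

$$\sum_{j\in\mathcal J_i}j^{-1}\le\{\mu(E_i)+o(1)\}\log n.$$

For a given $j$, the set of $s\in E_i$ with $j\in I_s$ has $\mu$-measure at most $\eta/\Lambda_{n,i}$. By (3.15), each of the $\nu$ diagonal entries of $\bar\Sigma$ at frequency $j\in\mathcal J_i$ is at most

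$$\frac{\pi_ie^{3\eta}}{\nu\Lambda_{n,i}}\sqrt{\frac{\kappa_{n,i}}{j}} .$$

Squaring and summing gives (3.14). □

The two lower bounds follow.

**Theorem 3.2.** *For any $N_n\in[1,\infty]$ and any level-$\alpha$ tests in $\mathcal A(N_n)$,*

$$\lim_{A\downarrow0}\liminf_n\beta_n(s,A\kappa_n^*)\le\alpha\qquad\text{for almost every } s>1/2 .$$

*In particular, outside a null set of $s$, no price $o(\kappa_n^*)$ satisfies the rates-of-testing criterion.*

*Proof.* Suppose the display fails. Then there are $\beta>\alpha$ and a compact set $E$ of positive measure on which $\liminf_n\beta_n(s,A\kappa_n^*)>\beta$ for every $A>0$. Let $\pi$ be the normalized restriction of $\mu$ to $E$. For each fixed $A$, $\pi\{s:\beta_n(s,A\kappa_n^*)>\beta\}\to1$. Hence the same is true with $A$ replaced by some sequence $A_n\to0$ with $A_n\ge1/\log n$.

Apply Lemma 3.1 with $k=1$, $\eta=1$ and $\kappa_{n,1}=A_n\kappa_n^*$. Then $y_n\le\kappa_n^*/N_n+o(1)$. By (1.4),

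$$\psi(y_n)\le\{1+o(1)\}\,\psi(\kappa_n^*/N_n)=\{1+o(1)\}\frac{\log n}{\kappa_n^*}.$$

Also $\|\bar\Sigma\|_F^2=O(A_n\kappa_n^*/\log n)$. So Corollary 3.1.1 applies with $d=0$. But (3.12) makes the left side of (3.4) at least $\Psi(\beta)>0$, a contradiction.

For the last assertion, if $\kappa_n=o(\kappa_n^*)$, inflate $\kappa_n$ by the diverging factor $(\kappa_n^*/\kappa_n)^{1/2}$. The result is still $o(\kappa_n^*)$, so the power does not tend to one. □

**Theorem 3.3.** *Suppose $N_n/\log n\to\infty$. For any level-$\alpha$ tests in $\mathcal A(N_n)$, there is a measurable $h:(0,2/3)\to[0,\infty]$ with $\int h^2\le1$ such that, for all $s>1/2$ and $A>0$,*

$$\liminf_n\beta_n(s,A\log n)\le\Phi\Big(h(2/\tilde s)\sqrt{A/(2\nu)}-z_\alpha\Big).$$

*Proof.* Define

$$D(s,A)=\Big(\Phi^{-1}\big(\liminf_n\beta_n(s,A\log n)\big)+z_\alpha\Big)_+,\qquad h(2/\tilde s)^2=2\nu\sup_A\frac{D(s,A)^2}{A}.$$

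The stated inequality holds by construction. Since $D$ is nondecreasing in $A$, the supremum can be taken over rational $A$, and $h$ is measurable.

Suppose $\int h^2>1$. By monotone convergence and inner regularity, there are finitely many disjoint compact sets $E_i$ of positive measure, and positive constants $A_i$ and $D_i$, such that $D(s,A_i)\ge D_i$ on $E_i$ and

$$V:=\sum_i\mu(E_i)D_i^2/A_i>\frac1{2\nu}.$$

Apply Lemma 3.1 with $\kappa_{n,i}=A_i\log n$ and $\pi_i=D_i/(A_iB)$, where $B$ is the normalizing constant. By (3.13), $y_n\to0$. By (3.14), Corollary 3.1.1 applies with $d^2=e^{6\eta}V/(2\nu B^2)$.

Take $D^*=\max_iD_i$. By (3.12) and Fatou's lemma, the left side of (3.4) is at least $\sum_i\pi_i\mu(E_i)D_i=V/B$. Hence $2\nu V\le e^{6\eta}$ for every $\eta>0$, a contradiction. □

The exceptional set in Theorem 3.2 cannot be removed, because a taper can be tuned to a single value of $s$.

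## 4. Comparisons among additive tests

This section shows that both lower bounds are attained.

### 4.1. Tests based on tapering

**Theorem 4.1.** *Let $h\ge0$ be measurable on $(0,2/3)$, with $\int h^2=1$. There are size-$\alpha$ tests based on tapering such that, for almost every $s>1/2$ and all $A>0$,*

$$\lim_n\beta_n(s,A\log n)=\Phi\Big(h(2/\tilde s)\sqrt{A/(2\nu)}-z_\alpha\Big).$$

*For $h\equiv\sqrt{3/2}$, this holds at every $s>1/2$ for the test based on $Q_n^{OPT}$ with $p_n=\lfloor n^{2/3}\rfloor$.*

*Proof.* Choose positive $C^1$ functions $h_n$ on $[0,2/3]$ with $\int h_n^2=1$ and $h_n\to h$ almost everywhere. By repeating terms, arrange that $h_n$, $1/h_n$ and $|h_n'|$ are at most $(\log n)^{1/4}$ for large $n$. If $h$ is constant, take $h_n=h$. Put

$$w(x)=x^{-1/2}h_n(\log x/\log n),\qquad 1\le x\le n^{2/3}.$$

Let $w_j=w(j)$ for $j\le n^{2/3}$, and $w_j=0$ otherwise. Rescaling the weights does not affect the test.

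The derivative of $\log w$ with respect to $\log x$ is within $\epsilon_n=(\log n)^{-1/2}$ of $-1/2$. So $w$ is decreasing. Comparison with an integral shows that the null variance of $Q_n$ is $v_n=2\nu\sum_jw_j^2\sim2\nu\log n$. Also $w_1^2=o(v_n)$, so $Q_n$ is asymptotically normal under the null hypothesis.

Under $\theta$, the standardized statistic equals its null version, plus

$$D(\theta)=v_n^{-1/2}\,n\sum_jw_j\|\boldsymbol\theta_j\|^2,$$

plus a centered cross term of variance at most $4w_1v_n^{-1/2}D(\theta)$. The power is therefore $\Phi(D(\theta)-z_\alpha)+o(1)$, uniformly in $\theta$.

It remains to minimize $D(\theta)$. Let $\delta$ and $q$ be given by (3.1) with $\kappa=A\log n$, and put $x=j/q$. For $j\le n^{2/3}$, one has $w_j/w(q)\ge x^{-a}$, where $a=1/2-\epsilon_n$ if $x\le1$ and $a=1/2+\epsilon_n$ otherwise. Convexity in $x^{2s}$ gives $x^{-a}\ge1+a(1-x^{2s})/(2s)$. Hence

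$$\frac{w_j}{w(q)}\ge1+\frac{1-x^{2s}}{4s}-\frac{\epsilon_n(1+x^{2s})}{2s}.$$

For large $n$ this also holds when $j>n^{2/3}$, since $q=o(n^{2/3})$ and the right side is then negative. Multiply by $\|\boldsymbol\theta_j\|^2$, sum over $j$, and use (3.2). On $\mathrm H_1(\delta;s,M)$, this gives

$$\sum_jw_j\|\boldsymbol\theta_j\|^2\ge(1-\epsilon_n/s)\,w(q)\delta^2 .$$

A signal of norm $\delta$ at the single frequency $\lfloor q\rfloor$ attains this bound asymptotically.

Finally, $nw(q)\delta^2=h_n(\log q/\log n)\sqrt{A\log n}$, and $\log q/\log n=\tau+O(\log\log n/\log n)$. So $\inf D(\theta)\to h(\tau)\sqrt{A/(2\nu)}$ whenever $h_n(\tau)\to h(\tau)<\infty$. □

### 4.2. Tests based on block thresholding

When $N_n<\log n$, the rate of tapering can be improved by dividing each octave of frequencies into about $N_n$ blocks. Roughly $N_n$ of the $N_n\log n$ blocks are then affected by a difficult alternative. Formula (1.4) is the familiar sparse detection rate for these two numbers (Baraud, 2002; Collier, Comminges, and Tsybakov, 2017), which suggests thresholding the blocks.

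**Theorem 4.2.** *For any $N_n\in[1,\infty]$, there are level-$\alpha$ tests in $\mathcal A(N_n)$, not depending on $s$ or $M$, such that*

$$\lim_{A\to\infty}\liminf_n\beta_n(s,A\kappa_n^*)=1\qquad\text{for every } s>1/2 \text{ and } M>0.$$

*Proof.* Write $N=N_n$ and $L=\log n$. For those $n$ with $N\ge L$, one has $\kappa_n^*\ge L\log2$, and Theorem 4.1 shows that $Q_n^{OPT}$ suffices.

Suppose $N<L$. Put $x=\log(eL/N)\ge1$, so that $Nx\le\min(L,2\kappa_n^*)$. Let $N'$ be the power of two in $[N,2N)$. For $0\le k\le\lceil\log_2n\rceil$, divide the octave $2^k\le j<2^{k+1}$ into consecutive blocks of length $\ell_k=\max(1,2^k/N')$. These blocks satisfy (2.2). There are at most $2N$ in each octave, and $O(NL)$ in all. For a block $b$ in octave $k$, set

$$Z_b=\frac{\|\Pi_bX\|^2-\nu\ell_k}{\sqrt{2\nu\ell_k}},\qquad \zeta_b=\sqrt{2x}+x\sqrt{\frac{2}{\nu\ell_k}} .$$

The statistic is $T=\sum_b(Z_b-\zeta_b)_+$. Reject when $T>E_0T+(V_0[T]/\alpha)^{1/2}$. By Chebyshev's inequality, the size is at most $\alpha$.

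Lemma 1 of Laurent and Massart (2000) states that $P[\chi_m^2\ge m+2\sqrt{mu}+2u]\le e^{-u}$. It implies $P_0[Z_b>\zeta_b+3y]\le e^{-x-y}$ for $y\ge0$. Each summand thus has null mean at most $3e^{-x}$ and null second moment at most $18e^{-x}$. In particular, $V_0[T]=O(N^2)$.

Fix $A$, and let $\theta\in\mathrm H_1(\delta;s,M)$, with $\delta$ and $q$ given by (3.1) at $\kappa=A\kappa_n^*$. Let $\lambda_k$ be the sum of $n\|\boldsymbol\theta_j\|^2$ over octave $k$. By (3.2), the frequencies above $2q$ carry squared norm at most $\delta^2/2$. So

$$\sum_{2^k\le2q}\lambda_k\ge\tfrac12\sqrt{A\kappa_n^*q}.$$

For large $n$, all of these octaves are used by the test. Since $q$ exceeds a power of $n$, one also has

$$\sum_{2^k\le2q}N(\sqrt{x\ell_k}+x)\le C\sqrt{Nxq}+CL^2\le C'\sqrt{\kappa_n^*q}.$$

Comparing the two sums, some octave $k$ satisfies

$$\lambda:=\lambda_k/\sqrt{2\nu\ell_k}\ge c\sqrt A\,N\zeta .$$

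Here $\zeta\ge1$ is the common threshold in that octave, and $c>0$ depends only on $\nu$.

Write $T=T'+T''$, where $T'$ is the contribution of this octave. The sum of its $Z_b$ has mean $\lambda$ and variance at most $2N+3\lambda$. For large $A$, therefore,

$$T'\ge\lambda/2-2N\zeta\ge c\sqrt A\,N/4$$

with probability $1-O(A^{-1/2})$. The variable $T''$ is stochastically at least as large as under the null hypothesis, and $E_0T'\le6N$. So $T''\ge E_0T-6N-A^{1/4}N$ with probability $1-O(A^{-1/2})$. The critical value is $E_0T+O(N)$, so for large $A$ the two bounds together force rejection. □

### 4.3. A comparison of the classes

**Corollary 4.2.1.** *In the Gaussian model (1.1), the following statements hold for level-$\alpha$ tests.*

(i) *Over any interval of $s$, the smallest adaptive price in $\mathcal A(N_n)$ has order $\kappa_n^*$. This is $o(\log n)$ if and only if $N_n=o(\log n)$. It is $O(\log\log n)$ if and only if $N_n$ is bounded.*

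(ii) *Suppose $N_n/\log n\to\infty$. For any tests in $\mathcal A(N_n)$, there are tests based on tapering whose limiting worst-case power is at least $\liminf_n\beta_n(s,A\log n)$, for almost every $s$ and all $A$.*

(iii) *Under the same condition, suppose that for some $A>0$,*

$$\liminf_n\beta_n(s,A\log n)\ge\Phi\big(\sqrt{3A/(4\nu)}-z_\alpha\big)\quad\text{for almost every } s>1/2.$$

*The right side is the limiting worst-case power of $Q_n^{OPT}$ with $p_n=\lfloor n^{2/3}\rfloor$. Then the reverse inequality holds for almost every $s$ and all $A$.*

*Proof.* Statement (i) combines Theorems 3.2 and 4.2 with (1.4). For (ii), increase the profile of Theorem 3.3 until $\int h^2=1$, and apply Theorem 4.1. In (iii), the profile must satisfy $h^2\ge3/2$ almost everywhere on $(0,2/3)$. Since $\int h^2\le1$, equality holds almost everywhere. □

Statement (iii) is the asymptotic admissibility of $Q_n^{OPT}$. Within the class, a gain over it on a set of smoothness levels of positive measure must be paid for on another such set.

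The bound is also explicit for a restricted range of $s$. Suppose limiting power $\beta>\alpha$ is required throughout $(s_*,s^*)$ at a common price $A\log n$. When $N_n/\log n\to\infty$, Theorem 3.3 forces

$$A\ge4\nu\,\{z_\alpha+\Phi^{-1}(\beta)\}^2\Big(\frac1{4s_*+1}-\frac1{4s^*+1}\Big).$$

By Theorem 4.1, a taper attains this value at almost every $s$ in the range.

## 5. Concluding discussion

In the Gaussian model, the price $\log n$ found by Spitzner (2008) cannot be reduced by changing the function applied to each coefficient, by changing the basis, or by forming blocks of dimension $n^{o(1)}$. Nor can these changes improve on the best tapering constants. The tests of Spokoiny (1996) and Fan (1996) escape the bound because each takes a maximum over statistics that pool whole octaves. Coordinatewise thresholding without such a step does not suffice.

The results also bear on the Bayesian motivation for tapering. With weights scaled below one, a taper is equivalent to the Bayes factor for independent Gaussian priors on the $\sqrt n\,\boldsymbol\theta_j$, with variances $w_{n,j}/(1-w_{n,j})$. By Corollary 4.2.1, these priors are asymptotically as good for adaptive testing over (1.2) as any product prior or any Gaussian prior, however the cutoff for the Bayes factor is calibrated. A prior that is to do better must introduce dependence, for example through a random scale or truncation point.

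Several restrictions should be kept in mind. The blocks are orthogonal and are chosen without reference to the data, so statistics built on overlapping blocks or on estimated hyperparameters are not covered in general. The test must compare the sum with a threshold. Some such restriction is needed, since the digits of a sum can encode the data to any precision. Finally, the exact constant has been obtained only when $N_n/\log n\to\infty$. For smaller $N_n$, the order of the price is determined by (1.4), but the constant is left open.
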